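# Optimal quotient constants for Weibull matrices and the asymptotic error of ℓ₁-minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weibull matrices $A\in\mathbb R^{m\times N}$ with exponent $1\le r\le2$ are known to have the ℓ₁-quotient property, which makes equality-constrained ℓ₁-minimization robust to measurement errors of unknown size. We determine how far this property can be improved in the real setting when $N/m\to\infty$ and $\ln(N/m)=o(m)$. The best constant converges to the Gaussian value $1/\sqrt2$ if $1\le r\le r_0\approx1.44$, converges to a strictly larger value if $r_0<r\le2$, and diverges at an explicit rate if $2<r<\infty$. The worst measurement errors become localized as $r$ crosses $r_0$. We also find the exact exponent of the failure probability and the asymptotically smallest norm relative to which the property holds. Finally, for a fixed measurement error and a fixed vector with at most $c\,m/\ln(eN/m)$ nonzero entries, we prove that ℓ₁-minimization acts to first order as soft thresholding at an explicit level.

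*Key words:* compressive sensing, basis pursuit, quotient property, Weibull random variables, random polytopes, Cramér transform.

## 1 Background and New Contributions

We consider the recovery of $\mathbf x\in\mathbb R^N$ from $\mathbf y=A\mathbf x+\mathbf e\in\mathbb R^m$, without information on the size of $\mathbf e$, by
$$\Delta_1(\mathbf y):=\operatorname*{argmin}_{\mathbf z\in\mathbb R^N}\|\mathbf z\|_1\quad\text{subject to }A\mathbf z=\mathbf y .$$
Any minimizer may be chosen. A Weibull matrix with exponent $r$ is a matrix $A=G/\sqrt m$, where the entries of $G$ are independent copies of the symmetric, unit-variance variable $\xi$ satisfying
$$\Pr(|\xi|\ge t)=\exp(-(\beta t)^r),\qquad\beta:=\sqrt{\Gamma(1+2/r)} .$$
We write
$$L:=\ln(eN/m),\qquad s_*:=m/L,\qquad\|\mathbf e\|_A:=\inf\{\|\mathbf v\|_1:A\mathbf v=\mathbf e\},$$
and $\sigma_s(\mathbf x)_1$ is the ℓ₁-distance from $\mathbf x$ to the $s$-sparse vectors.

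For $1\le r\le2$, $N\ge Cm$, and $s\le c\,s_*$, Foucart [7, Theorem 2] proved that, with high probability,
$$\|\mathbf x-\Delta_1(A\mathbf x+\mathbf e)\|_p\le\frac{C}{s^{1-1/p}}\,\sigma_s(\mathbf x)_1+D\,s_*^{1/p-1/2}\|\mathbf e\|_2,\qquad1\le p\le2,\tag{1}$$
for all $\mathbf x$ and $\mathbf e$. The proof rests on a bound for the quotient constant
$$d(A):=\max_{\mathbf e\neq0}\frac{\|\mathbf e\|_A}{\sqrt{s_*}\,\|\mathbf e\|_2}.$$
Namely, [7, Proposition 17] shows that $d(A)\le d$ with probability at least $1-3\exp(-c\sqrt{mN})$, for a constant $d$ that is not explicit.

The Gaussian case is due to Gluskin [9] and Wojtaszczyk [18]. Subgaussian matrices were treated in [15] relative to a different norm, and heavy-tailed matrices in [12]. The most general result we know is that of Guédon, Krahmer, Kümmerle, Mendelson, and Rauhut [10]. It states that the polytope $P:=G(B_1^N)$ contains one half of the polar of a floating body of the column distribution, with probability at least $1-2\exp(-cN^{1-\alpha}m^\alpha)$. The resulting bounds on $d(A)$ involve unspecified factors. Precise asymptotics are available for Gaussian matrices, see [13, 17], by methods specific to that distribution.

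Our objective is to prove matching lower and upper bounds for Weibull matrices. Throughout, $1\le r<\infty$ is fixed, constants may depend on $r$, and limits are taken in the regime
$$m\to\infty,\qquad N/m\to\infty,\qquad L=o(m).\tag{2}$$
For random quantities, limits and the symbols $o,O$ are understood in probability. The answers involve the Cramér transform of $\xi$:
$$\Lambda(\theta):=\ln\mathbb Ee^{\theta\xi},\qquad\psi(t):=\sup_\theta\,(\theta t-\Lambda(\theta)),\qquad\Psi(\mathbf y):=\sum_{i=1}^m\psi(y_i).$$
We set $d_r:=\sup_{t>0}\sqrt{\psi(t)}/t$, and we denote by $r_0\approx1.44$ the solution in $(1,2)$ of $\Gamma(1+4/r)=3\,\Gamma(1+2/r)^2$.

**Theorem 1.** Let $A$ be a Weibull matrix with exponent $r$ in the regime (2).

(i) If $r\le2$, then $d(A)\to d_r$. One has $d_r=1/\sqrt2$ for $r\le r_0$, $d_r>1/\sqrt2$ for $r>r_0$, and $d_2=1$. If $r>2$, then $d(A)/L^{1/2-1/r}\to\beta$.

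(ii) If $r\le2$ and $d>d_r$ is fixed, then
$$\Pr(d(A)>d)=\exp\big(-m\,(N/m)^{1-d_r^2/d^2+o(1)}\big).$$

(iii) Let $\mathbf e$ be an ℓ₂-normalized vector attaining $d(A)$. If $r>2$, then $\|\mathbf e\|_\infty\to1$. If $r\le2$, then $\sum_{i:\sqrt L|e_i|\in E}e_i^2\to1$, where
$$E=[0,\varepsilon]\ \text{ if }r\le r_0,\qquad E=[1/K,K]\ \text{ if }r_0<r<2,\qquad E=[1/\varepsilon,\infty)\ \text{ if }r=2 .$$
Here $\varepsilon>0$ is arbitrary and $K$ depends only on $r$.

In particular, the failure probability $\exp(-c\sqrt{mN})$ of [7] is available for every $d>\sqrt2\,d_r$ and for no $d<\sqrt2\,d_r$. The number $d_r$ is also the infimum of the admissible constants $D$ in (1) when $p=1$ and $s=o(s_*)$, see Corollary 10.

Theorem 1 follows from a description of the quotient norm itself. Put
$$K_\ell:=\{\mathbf y\in\mathbb R^m:\Psi(\mathbf y)\le\ell\},\qquad\|\mathbf e\|_\Psi:=\inf\{q>0:\sqrt m\,\mathbf e/q\in K_L\}.$$

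**Theorem 2.** In the regime (2), for every fixed $0<\alpha<1$,
$$\Pr(K_{\alpha L}\not\subseteq P)=\exp\big(-m\,(N/m)^{1-\alpha+o(1)}\big).\tag{3}$$
Consequently, $\|\mathbf e\|_A\le(1+o(1))\|\mathbf e\|_\Psi$ simultaneously for all $\mathbf e$. Conversely, $\|\mathbf e\|_A/\|\mathbf e\|_\Psi\to1$ for every deterministic sequence of nonzero vectors $\mathbf e$.

Thus $\|\cdot\|_\Psi$ is asymptotically the smallest deterministic majorant of the quotient norm.

The last theorem gives the reconstruction error. For $\lambda>0$, let $\mathbf w^\lambda$ have entries $\operatorname{sgn}(x_j)\min\{|x_j|,\lambda\}$, so that $\mathbf x^\lambda:=\mathbf x-\mathbf w^\lambda$ is the soft thresholding of $\mathbf x$. Consider the following equations in $\lambda,q>0$, where $\mathbf b:=\sqrt m\,\mathbf e/q$:
$$\Psi(\mathbf b)+\frac{m\|\mathbf w^\lambda\|_2^2}{2q^2}=L,\qquad\frac{m\lambda}{q}=\langle\mathbf b,\nabla\Psi(\mathbf b)\rangle+\frac{m\|\mathbf w^\lambda\|_2^2}{q^2}.\tag{4}$$

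**Theorem 3.** There are constants $c,C>0$ such that the following holds in the regime (2). Let $\mathbf x$ and $\mathbf e\ne0$ be deterministic, with $\mathbf x$ having at most $c\,s_*$ nonzero entries. Then (4) has a solution. Every solution satisfies
$$\|\mathbf e\|_\Psi\le q\le2\|\mathbf e\|_\Psi,\qquad q/s_*\le\lambda\le Cq/s_*,$$
and $\mathbf z:=\Delta_1(A\mathbf x+\mathbf e)$ obeys
$$\|\mathbf z-\mathbf x^\lambda\|_2=o(q/\sqrt{s_*}).\tag{5}$$
Moreover,
$$\|\mathbf x-\mathbf z\|_1=\|\mathbf w^\lambda\|_1+(1+o(1))\,q,\qquad\|\mathbf x-\mathbf z\|_p=\|\mathbf w^\lambda\|_p+o(q\,s_*^{1/p-1})\quad\text{for fixed }1<p\le2 .$$

If $\mathbf x$ has $s\asymp s_*$ large entries, the ℓ_p-error is therefore of order $s_*^{1/p-1}\|\mathbf e\|_\Psi$. This is a lower bound on the last term of (1) for every individual $\mathbf e$ and every $p$. Theorem 3 is not uniform in $(\mathbf x,\mathbf e)$, and we do not determine the best uniform constant $D$ for $p>1$.

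Several of our tools come from earlier work. Dyer, Füredi, and McDiarmid [5] used the Cramér transform for polytopes with exponentially many random vertices, and it is compared with half-space depth for log-concave measures in [3]. The passage from depth to inclusion in a random polytope appears in [11, 16]. Soft-thresholding formulas for Gaussian matrices with $N\asymp m$ are found in [1, 4]. What is new here is the exact dependence on the entry distribution and on the shape of $\mathbf e$.

Section 2 studies the function $\psi$. Section 3 proves Theorems 1 and 2, and Section 4 proves Theorem 3. Each of the last two sections begins with its auxiliary results.

## 2 The Cramér Transform of a Weibull Variable

The function $\Lambda$ is finite on $\mathbb R$ if $r>1$, and equals $-\ln(1-\theta^2/2)$ on $(-\sqrt2,\sqrt2)$ if $r=1$. In both cases, $\Lambda'$ maps its domain increasingly onto $\mathbb R$. Hence $\psi$ is smooth, even, and strictly convex, with $\psi'=(\Lambda')^{-1}$. As $t\to0$, we have $\Lambda(t)\sim\psi(t)\sim t^2/2$ and $\psi'(t)\sim t$. For vectors, we write $\Lambda(\boldsymbol\theta):=\sum_i\Lambda(\theta_i)$, so that
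$$\langle\boldsymbol\theta,\mathbf y\rangle=\Psi(\mathbf y)+\Lambda(\boldsymbol\theta)\qquad\text{when }\boldsymbol\theta=\nabla\Psi(\mathbf y).\tag{6}$$

**Lemma 4.** One has $\psi(t)\sim(\beta t)^r$ as $t\to\infty$, and
$$\psi(t)\le t\psi'(t)\le\psi(2t)\le C\psi(t)\qquad\text{for all }t.\tag{7}$$
For large $m$, uniformly over $\mathbf y\in K_{2L}$,
$$\|\mathbf y\|_1\le3\sqrt{mL},\qquad\|\nabla\Psi(\mathbf y)\|_2=o(L).\tag{8}$$

*Proof.* Chernoff's inequality gives $\psi(t)\le(\beta t)^r+\ln2$ for $t\geq0$. For the reverse bound, let $\theta=\psi'(t)$ and let $\mathbb E_\theta$ refer to the law with density $e^{\theta\xi-\Lambda(\theta)}$, under which $\xi$ has mean $t$. Since $|\beta\xi|^r$ is a standard exponential variable, Jensen's inequality yields, for $0<\varepsilon<1$,
$$\frac1\varepsilon=\mathbb E_\theta\exp\big((1-\varepsilon)|\beta\xi|^r-\theta\xi+\Lambda(\theta)\big)\ge\exp\big((1-\varepsilon)(\beta t)^r-\psi(t)\big).$$
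This proves the asymptotic formula. The first two inequalities in (7) follow from convexity. The third holds because $\psi(2t)/\psi(t)$ has finite limits at $0$ and $\infty$.

Convexity also gives $\psi(\|\mathbf y\|_1/m)\le2L/m\to0$, whence the first part of (8). For any $M>0$, we have $\psi'(t)^2\le C_M\psi(t)$ if $|t|\le M$, and $|\psi'(t)|\le C\psi(t)/M$ otherwise. Thus $\|\nabla\Psi(\mathbf y)\|_2\le\sqrt{2C_ML}+2CL/M$, and the second part follows. □

The next lemma locates the transition. The counting of sign changes in its proof is a standard way of comparing moments, see [6].

**Lemma 5.** For $r\le2$, extend $\psi(t)/t^2$ continuously to $[0,\infty]$. If $r\le r_0$, its maximum is $1/2$, attained only at $0$. If $r_0<r<2$, its maximum exceeds $1/2$ and is attained neither at $0$ nor at $\infty$. If $r=2$, its maximum is $1$, attained only at $\infty$.

*Proof.* The value at $0$ is $1/2$. The value at $\infty$ is $0$ for $r<2$ and $1$ for $r=2$. By strict log-convexity of $\Gamma$, the moment $\mathbb E\xi^4=\Gamma(1+4/r)/\Gamma(1+2/r)^2$ decreases strictly from $6$ to $2$ as $r$ runs through $[1,2]$. It equals $3$ at $r_0$.

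If $r>r_0$, then for small $t>0$,
$$\psi(t)\ge t^2-\Lambda(t)=\frac{t^2}2+\frac{3-\mathbb E\xi^4}{24}\,t^4+O(t^6)>\frac{t^2}2 .$$

If $r=2$, then $\mathbb E\xi^{2k}=k!$. Since $\binom{2k}k<4^k$ for $k\ge1$, comparing power series gives $\Lambda(\theta)>\theta^2/4$ for $\theta\ne0$. Hence $\psi(t)<t^2$ for $t>0$.

Suppose now that $r\le r_0$. Let $g$ be standard normal, let $p_1,p_2$ be the densities of $\xi^2,g^2$, and put $F:=\ln(p_1/p_2)$. The function
$$uF'(u)=\frac{r-1}2-\frac r2\beta^ru^{r/2}+\frac u2$$
is strictly convex, so $F$ has at most three zeros. Also $F(u)\to\infty$ as $u\to\infty$. Therefore $(p_1-p_2)(u)\prod_{i\le n}(u-u_i)\ge0$, where $u_1,\dots,u_n$, $n\le3$, are the points at which $F$ changes sign.

Given an integer $k\ge3$, let $R$ be the polynomial of degree less than $n$ interpolating $u^k$ at these points. The divided differences of $u^k$ of order at most three are positive on $(0,\infty)$. Thus $u^k-R(u)$ has the sign of $\prod_i(u-u_i)$, and the coefficient $a$ of $u^2$ in $R$ is nonnegative. As $p_1$ and $p_2$ have the same mass and mean,
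$$\mathbb E\xi^{2k}-\mathbb Eg^{2k}=\int u^k(p_1-p_2)>\int R\,(p_1-p_2)=a\,(\mathbb E\xi^4-3)\ge0 .$$
It follows that $\Lambda(\theta)>\theta^2/2$ for $\theta\neq0$, hence $\psi(t)<t^2/2$ for $t>0$. □

**Lemma 6.** Let $\varrho(\ell):=\min\{\|\mathbf y\|_2:\Psi(\mathbf y)=\ell\}$, where $\ell\to\infty$ and $\ell=o(m)$. Then $\varrho(\ell)\sim\sqrt\ell/d_r$ if $r\le2$, and $\varrho(\ell)\sim\ell^{1/r}/\beta$ if $r>2$.

*Proof.* For $r\le2$, the lower bound follows from $\Psi(\mathbf y)\le d_r^2\|\mathbf y\|_2^2$. For fixed $t>0$, a vector with $\lceil\ell/\psi(t)\rceil\le m$ entries equal to $t$ shows that $\varrho(\ell)^2\le(1+o(1))\,\ell\,t^2/\psi(t)$. We then optimize over $t$.

For $r>2$, the upper bound comes from a vector with one nonzero entry. The lower bound follows from $\|\mathbf y\|_r\le\|\mathbf y\|_2$ and the inequality
$$\Psi(\mathbf y)\le(1+\varepsilon)\beta^r\|\mathbf y\|_r^r+C_\varepsilon\|\mathbf y\|_2^2,\tag{9}$$
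which holds for every $\varepsilon>0$ by Lemma 4. □

## 3 The Optimal Quotient Property

### 3.1 Auxiliary Lemmas

Let $\mathbf g_1,\dots,\mathbf g_N$ be the columns of $G$. We use the notation $t_\pm:=\max\{\pm t,0\}$. For deterministic $\boldsymbol\theta$ with $\Lambda(\boldsymbol\theta)<\infty$, set
$$X_j(\boldsymbol\theta):=|\langle\mathbf g_j,\boldsymbol\theta\rangle|-L-\Lambda(\boldsymbol\theta).$$
Since $2e^{-L}\le m/N$ and $t_+^2\le e^t$, we have
$$\mathbb Ee^{X_j(\boldsymbol\theta)}\le\frac mN,\qquad\mathbb E\sum_{j=1}^NX_j(\boldsymbol\theta)_+^2\le m .\tag{10}$$

We also need the modified restricted isometry property of [8], in the form of [7, Lemma 9]. It says that, if $n\ge c_2k\ln(eN/k)$, then a fixed set $J$ of $n$ rows satisfies
$$\tfrac n8\|\mathbf h\|_2\le\|(G\mathbf h)_J\|_1\le\tfrac{3n}2\|\mathbf h\|_2\qquad\text{for all $k$-sparse }\mathbf h$$
with probability at least $1-2e^{-c_1n}$.

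**Lemma 7.** There are $c_0,C_0>0$ such that, with probability tending to one,
$$\|(G\mathbf h)_J\|_1\ge\frac m{16}\|\mathbf h\|_2\quad\text{for all $\lfloor c_0s_*\rfloor$-sparse $\mathbf h$ and all $J$ with }|J|\ge(1-c_0)m,\tag{11}$$
$$\|\mathbf v\|_2\le C_0\Big(\frac{\|G\mathbf v\|_1}m+\frac{\|\mathbf v\|_1}{\sqrt{s_*}}\Big)\quad\text{for all }\mathbf v\in\mathbb R^N.\tag{12}$$

*Proof.* For small $c_0\le1/2$, the integer $k=\lfloor c_0s_*\rfloor$ satisfies $c_2k\ln(eN/k)\le m/2$, and there are at most $e^{c_1m/4}$ sets $J$. A union bound gives (11).

Split $\mathbf v$ into blocks $\mathbf v_0,\mathbf v_1,\dots$ of $k$ entries in order of decreasing magnitude. Then $\sum_{i\ge1}\|\mathbf v_i\|_2\le\|\mathbf v\|_1/\sqrt k$ and
$$\frac m{16}\|\mathbf v_0\|_2\le\|G\mathbf v\|_1+\frac{3m}2\sum_{i\ge1}\|\mathbf v_i\|_2 .$$
These two inequalities imply (12). □

The next statement is the ε-net theorem [2, Appendix A2] for half-spaces, whose Vapnik–Chervonenkis dimension is $m+1$.

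**Lemma 8.** Let $0<\kappa<1$ and draw $N\ge\max\{m+1,8/\kappa\}$ independent points from a probability measure on $\mathbb R^m$. The probability that some closed half-space of measure larger than $\kappa$ contains none of them is at most $2\,(2eN/(m+1))^{m+1}\,2^{-\kappa N/2}$.

To apply it, we need a tail bound that is sharp in the exponent and independent of the dimension.

**Lemma 9.** For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $m$ and all $\mathbf y,\mathbf u\in\mathbb R^m$,
$$\Pr(\langle\mathbf g_1-\mathbf y,\mathbf u\rangle\ge0)\ge\exp(-(1+\varepsilon)\Psi(\mathbf y)-C_\varepsilon).$$

*Proof.* Write $\mathbf g_1=(\xi_i)$. By Lemma 4, there is $M$ such that $\Pr(\xi\ge t)\ge e^{-(1+\varepsilon)\psi(t)}$ for $t>M$. Let $J:=\{i:|y_i|\le M\}$. For each $i\notin J$, the event $u_i(\xi_i-y_i)\ge0$ has probability at least $e^{-(1+\varepsilon)\psi(y_i)}$. By independence, it suffices to treat the coordinates in $J$.

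Put $\theta_i:=\psi'(y_i)$ and
$$U:=\sum_{i\in J}u_i(\xi_i-y_i),\qquad V:=\sum_{i\in J}\theta_i(\xi_i-y_i).$$
Let $Q$ be the probability measure with density $\prod_{i\in J}e^{\theta_i\xi_i-\Lambda(\theta_i)}=e^{\Psi(\mathbf y_J)+V}$. Under $Q$, the variables $\xi_i-y_i$ are independent and centered. The $\theta_i$ lie in a compact subset of the domain of $\Lambda$, so the variances are bounded below and the fourth moments are bounded above. Hence, with $B$ depending only on $M$ and $r$,
$$\mathbb E_QU^4\le B(\mathbb E_QU^2)^2,\qquad\mathbb E_QV^2\le B\,\Psi(\mathbf y_J).$$
Hölder's inequality gives $2\,\mathbb E_QU_+=\mathbb E_Q|U|\ge(\mathbb E_QU^2/B)^{1/2}$. Cauchy–Schwarz then gives $Q(U\ge0)\ge1/(4B)$. By Chebyshev's inequality, $Q(V>B\sqrt{8\Psi(\mathbf y_J)})\le1/(8B)$. Therefore
$$\Pr(U\ge0)\ge\frac1{8B}\exp\Big(-\Psi(\mathbf y_J)-B\sqrt{8\Psi(\mathbf y_J)}\Big)\ge\exp(-(1+\varepsilon)\Psi(\mathbf y_J)-C_\varepsilon).\qquad\square$$

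### 3.2 Proof of the Optimality of the Norm

*Proof of Theorem 2.* Fix $\alpha<\alpha'<1$ and let $\kappa:=e^{-\alpha'L}$. If some $\mathbf y\in K_{\alpha L}$ lies outside $P$, then a closed half-space with $\mathbf y$ on its boundary contains no column of $G$. For large $m$, Lemma 9 shows that its measure exceeds $\kappa$. Since $\kappa N=m\,e^{(1-\alpha')L-1}$ and $mL=o(\kappa N)$, Lemma 8 gives
$$\Pr(K_{\alpha L}\not\subseteq P)\le\exp(-\kappa N/4).$$
Letting $\alpha'$ decrease to $\alpha$ yields the upper bound in (3).

Next, fix $\mathbf y$ with $\Psi(\mathbf y)=\alpha L$, and let $\boldsymbol\theta:=\nabla\Psi(\mathbf y)$. By (6) and Chernoff's inequality, $|\langle\mathbf g_j,\boldsymbol\theta\rangle|\ge\langle\mathbf y,\boldsymbol\theta\rangle$ has probability at most $2e^{-\alpha L}$. If this happens for no $j$, then $\mathbf y\notin P$. Thus, for large $m$,
$$\Pr(\mathbf y\notin P)\ge(1-2e^{-\alpha L})^N\ge\exp(-4Ne^{-\alpha L}).\tag{13}$$
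This completes the proof of (3). The uniform bound on $\|\mathbf e\|_A$ follows because $\alpha K_L\subseteq K_{\alpha L}$.

For the converse, let $\mathbf e$ be deterministic with $\|\mathbf e\|_\Psi=1$, and fix $0<\varepsilon<1$. By convexity, there is $1<t\le1+\varepsilon$ such that $\mathbf y:=t\sqrt m\,\mathbf e$ satisfies $\Psi(\mathbf y)=(1+\varepsilon)L$. Let $\boldsymbol\theta:=\nabla\Psi(\mathbf y)$.

Suppose that (12) holds and that $\mathbf y=G\mathbf v$ with $\|\mathbf v\|_1\le1$. By (8), $\|\mathbf v\|_2\le4C_0/\sqrt{s_*}$. Using (6), we obtain
$$\varepsilon L=\langle\boldsymbol\theta,G\mathbf v\rangle-L-\Lambda(\boldsymbol\theta)\le\sum_j|v_j|X_j(\boldsymbol\theta)_+\le\frac{4C_0}{\sqrt{s_*}}\Big(\sum_jX_j(\boldsymbol\theta)_+^2\Big)^{1/2}.$$
By (10) and Markov's inequality, this has probability at most $16C_0^2/(\varepsilon^2L)\to0$. Hence $\|\mathbf e\|_A>1/(1+\varepsilon)$ with probability tending to one. □

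### 3.3 Proof of the Optimality of the Constant

*Proof of Theorem 1.* (i) Apply the uniform bound of Theorem 2, and apply its converse part to a maximizer of $\|\mathbf e\|_\Psi/\|\mathbf e\|_2$. This gives $d(A)=(1+o(1))\sqrt L/\varrho(L)$. Lemmas 5 and 6 finish the proof.

(ii) We have $d(A)\le d$ exactly when $P$ contains the Euclidean ball of radius $\sqrt L/d$. With $\alpha:=d_r^2/d^2$, this ball lies in $K_{\alpha L}$, so (3) gives the upper bound. For every $\alpha'<\alpha$ and large $m$, Lemma 6 shows that the ball contains a point with $\Psi(\mathbf y)=\alpha'L$. The lower bound then follows from (13).

(iii) The vector $\mathbf y:=\sqrt L\,\mathbf e/d(A)$ lies on the boundary of $P$. By (3), $\Psi(\mathbf y)\ge(1-o(1))L$. If $r\le2$, part (i) gives $\|\mathbf y\|_2^2=(1+o(1))L/d_r^2$, so that
$$\sum_ie_i^2\Big(d_r^2-\frac{\psi(y_i)}{y_i^2}\Big)\to0 .$$
All terms are nonnegative. The weights $e_i^2$ therefore concentrate on the indices for which $|y_i|$ lies in any prescribed neighborhood, in $[0,\infty]$, of the maximizers of $\psi(t)/t^2$. Lemma 5 gives the three cases.

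If $r>2$, then $\beta^r\|\mathbf y\|_2^r=(1+o(1))L$ and $\|\mathbf y\|_2^2=o(L)$. Inequality (9) forces $\|\mathbf e\|_r\to1$. Since $\|\mathbf e\|_r^r\le\|\mathbf e\|_\infty^{r-2}$, we conclude that $\|\mathbf e\|_\infty\to1$. □

**Corollary 10.** Assume (2), $s=o(s_*)$, and $\varepsilon>0$. With probability tending to one, all $\mathbf x$ and $\mathbf e$ satisfy
$$\|\mathbf x-\Delta_1(A\mathbf x+\mathbf e)\|_1\le(2+\varepsilon)\,\sigma_s(\mathbf x)_1+(1+\varepsilon)\,\|\mathbf e\|_\Psi .$$
For $r\le2$ and $p=1$, estimate (1) thus holds with probability tending to one if $C>2$ and $D>d_r$. If $D<d_r$, it fails with probability tending to one, whatever the value of $C$.

*Proof.* Let $\mathbf z$ be the minimizer, let $\mathbf v:=\mathbf z-\mathbf x$, and let $S$ index $s$ largest absolute entries of $\mathbf x$. From $\|\mathbf z\|_1\le\|\mathbf x\|_1+\|\mathbf e\|_A$, we get
$$\|\mathbf v\|_1\le2\|\mathbf v_S\|_1+2\sigma_s(\mathbf x)_1+\|\mathbf e\|_A .$$
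By (8) and (12), $\|\mathbf v_S\|_1\le C_0\sqrt{s/s_*}\,(3\|\mathbf e\|_\Psi+\|\mathbf v\|_1)$. Rearranging and applying Theorem 2 proves the estimate. The last two assertions follow from $\|\mathbf e\|_\Psi\le d_r\sqrt{s_*}\|\mathbf e\|_2$ and from Theorem 1(i), taking $\mathbf x=0$. □

## 4 Equality-Constrained ℓ₁-Minimization

This section proves Theorem 3. We construct an approximate dual certificate and show that the minimizer essentially uses only columns that are nearly active for it. There are few small sets of such columns, which allows us to perturb the certificate in directions depending on them.

### 4.1 Auxiliary Lemmas

We begin with the deterministic assertions. For each $\lambda\ge0$, the first equation of (4) defines a unique $q(\lambda)$. This function is continuous, bounded, and at least $\|\mathbf e\|_\Psi$. By (7), the right-hand side of the second equation lies in $[L,CL]$, while its left-hand side goes from $0$ to $\infty$. A solution therefore exists, and every solution satisfies $L\le m\lambda/q\le CL$.

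If $c\le1/C^2$, then
$$\frac{m\|\mathbf w^\lambda\|_2^2}{2q^2}\le\frac{c\,s_*m\lambda^2}{2q^2}\le\frac L2 .$$
Hence $\Psi(2\mathbf b)\ge2\Psi(\mathbf b)\ge L$, that is, $q\le2\|\mathbf e\|_\Psi$.

By homogeneity, we assume from now on that $q=1$. Let $k:=\lfloor c\,s_*\rfloor$, and fix a set $S\supseteq\operatorname{supp}(\mathbf x)$ of size $k$. Write $\mathbf w:=\mathbf w^\lambda$, $\tau:=m\lambda\in[L,CL]$, and $\boldsymbol\theta^0:=\nabla\Psi(\mathbf b)$. Equations (4) and (6) give
$$\tau=\langle\mathbf b,\boldsymbol\theta^0\rangle+m\|\mathbf w\|_2^2=L+\Lambda(\boldsymbol\theta^0)+\tfrac m2\|\mathbf w\|_2^2 .\tag{14}$$
With $\delta:=(L/m)^{1/4}\to0$, define
$$\mathbf f:=G\mathbf w,\qquad\mathbf y:=\mathbf b+\mathbf f,\qquad J:=\{i:|b_i|\le\delta,\ |f_i|\le\delta\},\qquad\boldsymbol\theta:=\boldsymbol\theta^0+\mathbf f_J .$$
These objects depend on $G$ only through the column submatrix $G_S$.

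**Lemma 11.** The following estimates hold.

(a) $m-|J|=o(m)$ and $\mathbf y\in(1+o(1))K_L$.

(b) $\langle\boldsymbol\theta,\mathbf y\rangle=\tau+o(L)$ and $\|G_S^*\boldsymbol\theta-m\mathbf w_S\|_2=o(L\sqrt{s_*})$.

(c) Uniformly over all $\boldsymbol\varphi$ supported on $J$ with $\|\boldsymbol\varphi\|_\infty\le\sqrt{L/m}$,
$$L+\Lambda(\boldsymbol\theta+\boldsymbol\varphi)=\tau+\langle\boldsymbol\varphi,\mathbf y\rangle+\tfrac12\|\boldsymbol\varphi\|_2^2+o(L).$$

*Proof.* We have $\|\mathbf w\|_2^2\le2L/m=2\delta^4$. The $f_i$ are independent and centered, with variance $\|\mathbf w\|_2^2$. Rosenthal's inequality gives $\mathbb E|f_i|^\nu\le C_\nu\|\mathbf w\|_2^\nu$ for $\nu\ge2$. In particular, $\|\mathbf f\|_2^2=m\|\mathbf w\|_2^2+o(L)$, and
$$m-|J|\le L/\psi(\delta)+\|\mathbf f\|_2^2/\delta^2=O(m\delta^2).$$
For $\mathbf f':=\mathbf f-\mathbf f_J$, we find
$$\mathbb E\|\mathbf f'\|_2^2\le\frac L{\psi(\delta)}\|\mathbf w\|_2^2+\frac m{\delta^2}\,\mathbb Ef_1^4=O(\delta^2L)=o(L).$$

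Let $\mathbf b'$ be the deterministic restriction of $\mathbf b$ to $\{i:|b_i|\le\delta\}$. Then $\|\mathbf b'\|_2^2=O(L)$. By (8), both $\langle\mathbf b',\mathbf f\rangle$ and $\langle\boldsymbol\theta^0,\mathbf f\rangle$ have variance $o(L^2)$. Hence
$$\langle\mathbf b,\mathbf f_J\rangle=\langle\mathbf b',\mathbf f-\mathbf f'\rangle=o(L),\qquad\langle\boldsymbol\theta^0,\mathbf f\rangle=o(L).\tag{15}$$

(a) On $J$, the entries of $\mathbf b$ and $\mathbf f$ tend to zero uniformly, and their squares sum to $O(L)$. Replacing $\psi(t)$ by $t^2/2$ on these coordinates and using (15) gives
$$\Psi(\mathbf b+\mathbf f_J)=\Psi(\mathbf b)+\tfrac m2\|\mathbf w\|_2^2+o(L)=L+o(L).$$
With $\nu:=\max\{r,4\}$, we also have $\Psi(\mathbf f')\le C(\|\mathbf f'\|_2^2+\|\mathbf f\|_\nu^\nu)=o(L)$. By (7), this implies $\mathbf f'\in o(1)K_L$, and (a) follows by convexity.

(b) The first estimate follows from (14) and (15). For the second, write
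$$G_S^*\boldsymbol\theta-m\mathbf w_S=G_S^*\boldsymbol\theta^0+(G_S^*G_S-m\,\mathrm{Id})\mathbf w_S-G_S^*\mathbf f' .$$
The expected squared norms of the first two terms are at most $k\|\boldsymbol\theta^0\|_2^2$ and $m(k+\mathbb E\xi^4)\|\mathbf w\|_2^2$. Both are $o(L^2s_*)$. An $m\times k$ matrix, $k\le m$, with independent centered entries of bounded fourth moment has expected operator norm $O(\sqrt m)$ [14]. The third term thus has norm $o(\sqrt{mL})=o(L\sqrt{s_*})$.

(c) Since $\psi'(t)\sim t$ at zero, $\|\boldsymbol\theta^0_J-\mathbf b_J\|_2=o(\sqrt L)$. Replacing $\Lambda(t)$ by $t^2/2$ on $J$ yields
$$\Lambda(\boldsymbol\theta+\boldsymbol\varphi)-\Lambda(\boldsymbol\theta^0)=\tfrac12\|\mathbf y_J+\boldsymbol\varphi\|_2^2-\tfrac12\|\mathbf b_J\|_2^2+o(L).$$
Expanding the square and applying (14) and (15) gives (c). □

**Lemma 12.** Fix $0<\eta<1$. With probability tending to one, the following holds. Let $T\subseteq\overline S$ satisfy
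$$|T|\le k\qquad\text{and}\qquad\sum_{j\in T}X_j(\boldsymbol\theta)_-\le\eta m,\tag{16}$$
let $\mathbf h$ be supported on $S\cup T$, and put $\boldsymbol\varphi:=-\sqrt{\eta L/m}\,\operatorname{sgn}(G\mathbf h)_J$. Then
$$\sum_{j\notin S\cup T}\big(X_j(\boldsymbol\theta+\boldsymbol\varphi)-\sqrt L\big)_+\le2\eta m .\tag{17}$$

*Proof.* We condition on $G_S$. Since $e^{-t_-}\le e^t$, (10) and Markov's inequality show that a fixed $T$ satisfies (16) with probability at most $e^{\eta m}(m/N)^{|T|}$. As $k=o(m)$, the expected number of such sets is at most
$$e^{\eta m}\sum_{l\le k}\frac{m^l}{l!}\le e^{\eta m}\Big(\frac{em}k\Big)^k=e^{\eta m+o(m)}.$$

Now fix $T$ and condition also on $G_T$, which decides whether (16) holds. An arrangement of $m$ hyperplanes in dimension at most $2k$ has at most $\sum_{l\le2k}2^l\binom ml=e^{o(m)}$ faces. This bounds the number of possible vectors $\boldsymbol\varphi$. For each of them, (10) applies to the remaining columns and gives
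$$\mathbb E\exp\big((X_j(\boldsymbol\theta+\boldsymbol\varphi)-\sqrt L)_+\big)\le1+e^{-\sqrt L}\,m/N .$$
By independence, (17) fails with conditional probability at most $\exp(-2\eta m+me^{-\sqrt L})$. Summing over $\boldsymbol\varphi$ and $T$ bounds the total failure probability by $e^{-\eta m+o(m)}$. □

### 4.2 Proof of the Soft-Thresholding Formula

*Proof of Theorem 3.* We take $c\le\min\{C^{-2},\,c_0/2,\,(4C_0)^{-2},\,2^{-15}\}$. Let $\mathbf v:=\mathbf z-\mathbf x^\lambda$, so that $G\mathbf v=\mathbf y$.

*Step 1: preliminary bounds.* Lemma 11(a), the uniform bound of Theorem 2, and (8) give, with probability tending to one,
$$\|\mathbf z\|_1\le\|\mathbf x^\lambda\|_1+1+o(1),\qquad\|\mathbf y\|_1\le4\sqrt{mL}.\tag{18}$$
Thus $\|\mathbf v\|_1\le2\|\mathbf v_S\|_1+2\le2\sqrt k\|\mathbf v\|_2+2$. By (12), $\|\mathbf v\|_2\le C_0(4+\|\mathbf v\|_1)/\sqrt{s_*}$. Our choice of $c$ then yields
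$$\|\mathbf v\|_1\le8,\qquad\|\mathbf v\|_2\le12C_0/\sqrt{s_*}.\tag{19}$$

*Step 2: the minimizer uses nearly active columns.* The vector $m\mathbf w/\tau=\mathbf w/\lambda$ is a subgradient of the ℓ₁-norm at $\mathbf x^\lambda$. By Lemma 11(b) and (19),
$$\langle\boldsymbol\theta,G\mathbf v_S\rangle\le\tau(\|\mathbf z_S\|_1-\|\mathbf x^\lambda\|_1)+o(L).$$
Applying (10) conditionally on $G_S$, and using (19), gives $\sum_{j\notin S}|v_j|X_j(\boldsymbol\theta)_+=O(\sqrt L)$. Also $L+\Lambda(\boldsymbol\theta)=\tau+o(L)$ by Lemma 11(c). Therefore, uniformly over $T\subseteq\overline S$,
$$\langle\boldsymbol\theta,G\mathbf v_{S\cup T}\rangle\le\tau(\|\mathbf z_{S\cup T}\|_1-\|\mathbf x^\lambda\|_1)-\sum_{j\in T}|v_j|X_j(\boldsymbol\theta)_-+o(L).\tag{20}$$
For $T=\overline S$, the left-hand side is $\langle\boldsymbol\theta,\mathbf y\rangle=\tau+o(L)$. Comparing with (18), we obtain
$$\|\mathbf z\|_1-\|\mathbf x^\lambda\|_1=1+o(1),\qquad\sum_{j\notin S}|v_j|X_j(\boldsymbol\theta)_-=o(L).\tag{21}$$

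*Step 3: perturbing the certificate.* Fix $0<\eta<1$. Among the indices of $k$ largest absolute entries of $\mathbf v_{\overline S}$, let $T$ consist of those with $|v_j|>\eta/k$. By (21), $\sum_{j\in T}X_j(\boldsymbol\theta)_-=o(kL)=o(m)$, so (16) holds with probability tending to one.

Put $\mathbf h:=\mathbf v_{S\cup T}$ and $\mathbf v':=\mathbf v-\mathbf h$, and note that $\|\mathbf v'\|_\infty\le8/k$. From (20) and (21),
$$\langle\boldsymbol\theta,G\mathbf v'\rangle\ge\tau\|\mathbf v'\|_1-o(L),\qquad\big|1-\|\mathbf v'\|_1\big|\le\|\mathbf h\|_1+o(1).\tag{22}$$
With $\boldsymbol\varphi$ as in Lemma 12, inequality (17) gives
$$\langle\boldsymbol\theta+\boldsymbol\varphi,G\mathbf v'\rangle\le\|\mathbf v'\|_1\big(L+\Lambda(\boldsymbol\theta+\boldsymbol\varphi)+\sqrt L\big)+16\eta m/k .$$
We subtract the first inequality of (22) and apply Lemma 11(c), with $\|\boldsymbol\varphi\|_2^2\le\eta L$. With constants $C'$ that may change from line to line but do not depend on $\eta$, this yields
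$$\big\langle\boldsymbol\varphi,\,G\mathbf v'-\|\mathbf v'\|_1\,\mathbf y\big\rangle\le C'\eta L+o(L).\tag{23}$$

On the other hand, $G\mathbf v'-\|\mathbf v'\|_1\mathbf y=(1-\|\mathbf v'\|_1)\mathbf y-G\mathbf h$. By (11), (18), and (22), the left-hand side of (23) is at least
$$\sqrt{\frac{\eta L}m}\,\Big(\frac m{16}\|\mathbf h\|_2-4\sqrt{mL}\,\big(\|\mathbf h\|_1+o(1)\big)\Big).$$
Since $\mathbf h$ is $2k$-sparse, $4\sqrt{mL}\,\|\mathbf h\|_1\le4\sqrt{2c}\,m\|\mathbf h\|_2\le m\|\mathbf h\|_2/32$. We deduce that, with probability tending to one,
$$\|\mathbf h\|_2\le C'\sqrt{\eta/s_*}.$$

*Step 4: conclusion.* The definition of $T$ gives $\|\mathbf v'\|_\infty\le\max\{\eta/k,\|\mathbf h\|_2/\sqrt k\}$. Hence $\|\mathbf v'\|_2^2\le8\|\mathbf v'\|_\infty\le C'\sqrt\eta/s_*$. Since $\eta$ is arbitrary, (5) is proved.

It follows that $\|\mathbf v_S\|_1=o(1)$, and then (21) gives $\|\mathbf v_{\overline S}\|_1=1+o(1)$. As $\mathbf x-\mathbf z=\mathbf w-\mathbf v$, this is the formula for the ℓ₁-error. For $1<p\le2$, the formula follows from $\|\mathbf v\|_p\le\|\mathbf v\|_1^{2/p-1}\|\mathbf v\|_2^{2-2/p}=o(s_*^{1/p-1})$. □

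**Remark.** The equations (4) can be solved asymptotically in two extreme cases. Let $\mathbf x$ have $s$ nonzero entries, each of magnitude at least $2C\|\mathbf e\|_\Psi/s_*$, and let $s/s_*\to\gamma$ for a small $\gamma>0$. Then $\|\mathbf w^\lambda\|_2^2=s\lambda^2$.

If all entries of $\mathbf e$ are equal, then $\|\mathbf b\|_\infty\to0$, so $\langle\mathbf b,\nabla\Psi(\mathbf b)\rangle\sim2\Psi(\mathbf b)\sim\|\mathbf b\|_2^2$. For every $r$, we obtain
$$\frac{\|\mathbf x-\mathbf z\|_2^2}{\|\mathbf e\|_2^2}\to\frac{2\gamma}{1-2\gamma}.$$

If $\mathbf e$ has a single nonzero entry, we use $t\psi'(t)\sim r\psi(t)$ as $t\to\infty$, which follows from Lemma 4 and convexity. With $u$ the root in $[0,1/2]$ of $2u=\gamma\,(r+(2-r)u)^2$, we obtain
$$\frac{\|\mathbf x-\mathbf z\|_2^2}{\|\mathbf e\|_2^2}=(1+o(1))\,\frac{2u\,\Gamma(1+2/r)}{(1-u)^{2/r}}\,L^{1-2/r}.$$
Compared with a spread error of the same ℓ₂-norm, an error in one measurement is therefore negligible for $r<2$, doubles the squared reconstruction error for $r=2$, and is amplified without bound for $r>2$.
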